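# Sharp thresholds for variable selection via penalized credible regions in ultra-high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bondell and Reich (2012) select variables by fitting the full linear model under a conjugate normal prior and then seeking a sparse point in a posterior credible region. Their joint rule has been proved consistent only for $p=o(n)$, and was thought to fail beyond that range. For Gaussian predictors, this paper gives matching conditions for its success and failure, from fixed to exponentially large dimension. The unmodified rule can be consistent with $p=e^{cn}$, and for short-range correlation the largest possible $c$ is found explicitly. The errors need only a finite variance. For the marginal rule, the transition is located to within a bounded number of standard errors, with no bound on the condition number and no requirement that the coefficients lie near the row space of the design. In an equicorrelated model with $q$ signals, the joint rule succeeds with $(2+\epsilon)q\log p$ observations, while the LASSO needs order $q^2\log p$.

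*Key Words*: Adaptive LASSO; Bayesian variable selection; Credible region; Phase transition; Ridge regression.

# 1 Introduction

Suppose that $n$ responses follow the linear model $Y=X\beta^0+\varepsilon$ with $p$ candidate predictors, of which only a set $A$ of size $q$ have nonzero coefficients. The goal is to identify $A$, particularly when $p$ is far larger than $n$. Penalized methods such as the LASSO (Tibshirani, 1996) and the adaptive LASSO (Zou, 2006) are standard for this purpose, and for the former a sharp sample size threshold is known under Gaussian designs (Wainwright, 2009).

Bondell and Reich (2012) proposed a Bayesian alternative that needs no prior on model space. It uses either joint credible ellipsoids or marginal credible intervals. They proved the joint rule consistent for fixed $p$, and argued that it is inconsistent once $p$ is of order $n$. Zhang and Bondell (2018) extended consistency to $p=o(n/\log n)$. Yu and Dang (2026) treated a grouped variational version with $p=o(n)$. The adaptive LASSO with marginal or ridge weights is closely related, and sufficient conditions for it with $p>n$ appear in Huang, Ma and Zhang (2008) and Zhang, Jeng and Liu (2008). Those conditions ask that the noise in the initial estimate be negligible, which is not the case at the thresholds found here.

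For the marginal rule, Bondell and Reich allowed $\log p=O(n^c)$ with $c<1$. They assumed that $\beta^0$ is nearly in the row space of $X$ and that $X^TX/n$ has bounded eigenvalues. For standardized predictors, taking a trace shows that the second assumption forces $p=O(n)$. Shao and Deng (2012) also work with the projection of $\beta^0$ on the row space. For Gaussian designs, Wang, Leng and Dunson (2015) showed that the ridgeless estimator orders the variables correctly, uniformly over $\beta^0$, with a sample size of order at least $q^2\log p$ times the fourth power of the condition number; see also Wang and Leng (2016). Han and Xu (2023) described Lipschitz functions of the ridge estimator for $p\asymp n$ and bounded covariance spectrum. Cheng and Montanari (2024) described its risk in any dimension. Neither description resolves the extreme coordinates that decide selection.

This paper finds the thresholds of both rules. For the joint rule it gives a sufficient condition and a converse that covers every credible level. Consistency extends to $\log p$ proportional to $n$, which exceeds the range that Bondell and Reich obtained even for the marginal rule. The main difficulty is that the penalty weights and the fit come from the same data, and this dependence changes the constant in the threshold. The theory also accounts for two of their empirical findings: joint regions do better than marginal intervals, and they can do much better than the LASSO under correlation.

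Section 2 recalls the two rules and introduces a Gaussian surrogate for the posterior mean. Section 3 states the thresholds, Section 4 compares the methods, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

# 2 Penalized credible regions

## 2.1 The approach

Take the prior $\beta\mid\sigma^2\sim N(0,\sigma^2\tau^{-1}I)$ with nonrandom $\tau>0$. The posterior mean is $\hat\beta=(X^TX+\tau I)^{-1}X^TY$, and the posterior covariance is proportional to $(X^TX+\tau I)^{-1}$. The joint rule minimizes $\sum_j|\beta_j|/\hat\beta_j^2$ over a credible ellipsoid. As the credible level varies, the solutions trace the path

$$\tilde\beta(\lambda)=\arg\min_\beta\ \frac1{2n}(\beta-\hat\beta)^T(X^TX+\tau I)(\beta-\hat\beta)+\lambda\sum_{j=1}^p\frac{\mu_*^2}{\hat\beta_j^2}|\beta_j|,\qquad\lambda>0.\tag{1}$$

This is equation (9) of Bondell and Reich (2012). The constant $\mu_*$, defined below, only relabels the path. The marginal rule selects
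$$A_n(t)=\{j:|\hat\beta_j|>s_jt\},$$
where the scales $s_j>0$ are nonrandom.

Rescaling $Y$ does not change the collection of selected models, so we take $\|\beta^0\|_\infty=1$. We assume $1\le q<p$. All quantities may depend on $n$, except for positive constants $c$ and $C$, whose values may change from line to line. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## 2.2 A Gaussian surrogate

Let $\Omega$ be the covariance matrix of the predictors, with positive diagonal. Let $\sigma>0$ be the noise level, and put $m=n-1$. Define $\kappa>0$, $V>0$ and $\nu>0$ by

$$\frac\tau\kappa+\operatorname{tr}\Omega(\Omega+\kappa I)^{-1}=m,\qquad V=m-\operatorname{tr}\Omega^2(\Omega+\kappa I)^{-2},$$
$$V\nu^2=\sigma^2+\kappa^2\beta^{0T}\Omega(\Omega+\kappa I)^{-2}\beta^0.$$

With $U\sim N(0,\Omega)$, the surrogate for $\hat\beta$ is

$$\beta^*=\mu+\nu(\Omega+\kappa I)^{-1}U,\qquad\mu=\Omega(\Omega+\kappa I)^{-1}\beta^0.\tag{2}$$

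Write $v_j$ for the standard deviation of $\beta_j^*$, and $\mu_*=\min_{j\in A}|\mu_j|$. The surrogate (2) is the usual sequence model for ridge regression (Han and Xu, 2023; Cheng and Montanari, 2024). It is needed here in all coordinates at once, and jointly with the residuals of (1).

# 3 Asymptotic Theory

## 3.1 The selection threshold of joint credible sets

The following conditions are used.

(A1) The rows of $X$ are iid $N(0,\Omega)$. The error vector is independent of $X$, and $\|\varepsilon\|^2/(n\sigma^2)\to1$ in probability.

(A2) $V\ge cn$.

(A3) $\Omega_{jj}=1$ for all $j$, $\|\Omega_{AA}^{-1}\|_\infty\le C$, and $\|\Omega_{A^cA}\Omega_{AA}^{-1}\|_\infty\le C$.

(A4) For some $L\ge\log p$ with $L/\log n\to\infty$, we have $(q+\sigma^2)L\le Cn$ and $\max_j(|\mu_j|+v_j\sqrt L)\le C\mu_*$.

(A5) $\tau\sqrt q/n=o(\zeta)$, where $\zeta=\zeta_n$ is a bounded sequence with $\zeta\ge\sigma\sqrt{L/n}$.

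For $j\in A$ let $f_j=\operatorname{sgn}(\beta_j^0)\mu_*^2/\mu_j^2$. Put

$$d=\Omega_{AA}^{-1}f,\qquad\sigma_\lambda^2=\sigma^2+\lambda^2f^Td,\qquad\vartheta_\lambda=\frac{\sigma^2+\lambda\kappa\,d^T\mu_A}{\nu\sqrt m}.$$

The Appendix shows that $|\vartheta_\lambda|\le\sigma_\lambda$. Let $U'$ be an independent copy of $U$. For $j\notin A$ write $U_j^\perp=U_j-\Omega_{jA}\Omega_{AA}^{-1}U_A$, and likewise for $U'$. Define

$$G_j(\lambda)=n^{-1/2}\Big\{\vartheta_\lambda U_j^\perp+(\sigma_\lambda^2-\vartheta_\lambda^2)^{1/2}U_j'^\perp\Big\},$$

$$H(\lambda)=\operatorname{median}\Big[\max_{j\notin A}\big|\lambda\Omega_{jA}d+G_j(\lambda)\big|\,(\beta_j^*/\mu_*)^2\Big],$$

$$\Delta_n(\lambda)=\min\left\{\min_{j\in A}\frac{\operatorname{sgn}(\beta_j^0)(\beta_j^0-\lambda d_j)}{1+\lambda},\ \ \frac{\lambda-H(\lambda)}{\lambda+\zeta}\right\}.$$

The function $\Delta_n$ is nonrandom. Its first entry is the margin for retaining the important predictors, and its second is the margin for excluding the others.

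THEOREM 1 *Assume (A1)–(A5).*

*(i) If $\lambda_n$ is nonrandom and $\liminf\Delta_n(\lambda_n)>0$, then*
$$P\{\operatorname{sgn}\tilde\beta(\lambda_n)=\operatorname{sgn}\beta^0\}\to1.$$

*(ii) If $\limsup_n\sup_{\lambda>0}\Delta_n(\lambda)<0$, then*
$$P\{\operatorname{sgn}\tilde\beta(\lambda)=\operatorname{sgn}\beta^0\text{ for some }\lambda>0\}\to0.$$

The vector $U$ appears in both $\beta^*$ and $G$. An unimportant predictor that receives a small penalty by chance tends, by the same chance, to be correlated with the residual.

Condition (A1) holds for iid errors from any fixed distribution with mean zero and variance $\sigma^2$. Condition (A3) bounds the irrepresentability norm by an arbitrary constant, which need not be below one. Condition (A4) asks that the signals be of comparable size and that $n$ have at least the critical order. Condition (A5) can be met whenever $\tau\sqrt q=o(n)$.

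Condition (A2) is mild. If $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$ are the eigenvalues of $\Omega$, then
$$V=\tau/\kappa+\sum_i\kappa\omega_{(i)}/(\omega_{(i)}+\kappa)^2.\tag{3}$$
The condition holds for every $\Omega$ if $p\le(1-c)n$, since $V\ge m-p$. It holds for every $\Omega$ if $\tau\ge c\operatorname{tr}\Omega$, since $\kappa\le(\tau+\operatorname{tr}\Omega)/m$. It holds for every $\tau$ if $p\ge2n$ and $\omega_{(\lceil n/2\rceil)}\le C\omega_{(2n)}$, since $\omega_{(2n)}\le\kappa$ then gives $V\ge(m-n/2)/(1+C)$. Thus order $n$ arbitrarily strong factors are permitted.

The threshold is explicit in ultra-high dimension under short-range correlation. Let $\omega=\Omega\beta^0$, $\omega_*=\min_{j\in A}|\omega_j|$ and $\sigma_Y^2=\sigma^2+\beta^{0T}\Omega\beta^0$. Set

$$\bar f_j=\operatorname{sgn}(\beta^0_j)\frac{\omega_*^2}{\omega_j^2}\ \ (j\in A),\qquad\bar d=\Omega_{AA}^{-1}\bar f,\qquad\Lambda=\max_{j\notin A}|\Omega_{jA}\bar d|\,\frac{\omega_j^2}{\omega_*^2}.$$

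Let $\lambda_0$ be the first $\lambda>0$ at which a coordinate of $\beta^0_A-\lambda\bar d$ vanishes. Define $\sigma_0$, $\theta_0\in[0,\pi/2)$ and $\psi$ by

$$\sigma_0^2=\sigma^2+\lambda_0^2\bar f^T\bar d,\qquad\cos\theta_0=\frac{\sigma^2+\lambda_0\bar f^T\beta_A^0}{\sigma_0\sigma_Y},\qquad\psi=\max_\theta\cos^2\theta\,\cos(\theta_0-\theta).$$

The critical sample size is

$$n_J=2\left(\frac{\psi\,\sigma_0\,\sigma_Y^2}{\lambda_0\,\omega_*^2}\right)^{2/3}\log p.\tag{4}$$

COROLLARY 1 *Assume (A1), $\Omega_{jj}=1$, $\|\Omega\|_\infty+\|\Omega_{AA}^{-1}\|_\infty\le C$, and $|\beta_j^0|,|\omega_j|\ge c$ for $j\in A$. Let $\log p/\log n\to\infty$ and $\tau\sqrt q=o(\sigma\sqrt{n\log p})$. Suppose that $n/n_J$ has a finite positive limit.*

*(i) If the limit exceeds one and $\limsup\Lambda<1$, then $\tilde\beta((1-\epsilon)\lambda_0)$ is sign consistent for every sufficiently small fixed $\epsilon>0$.*

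*(ii) If the limit is below one, or if $\liminf\Lambda>1$, then with probability tending to one no point of the path (1) has the signs of $\beta^0$.*

Autoregressive correlation $\Omega_{jk}=\rho^{|j-k|}$, with fixed $|\rho|<1$, satisfies the matrix conditions for every $A$. If $q$ and $\sigma$ are fixed, then $n_J\asymp\log p$, and (4) gives the exact exponential rate at which $p$ may grow.

Bondell and Reich inferred inconsistency for large $p$ from the fact that $\hat\beta$ is not consistent in mean square. Corollary 1 shows that this inference does not hold for the path (1).

## 3.2 The selection threshold of marginal credible sets

Fewer conditions are needed for the marginal rule. None is placed on $\beta^0$.

(B1) Condition (A1) holds, with $\|\varepsilon\|^2/(n\sigma^2)=1+O_p(n^{-1/2})$.

(B2) $V\ge cn$ and $\log p\le Cn$.

For iid errors, a bounded kurtosis gives (B1). Let $\bar v=\max_jv_j/s_j$, and put
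$$T_0=\operatorname{median}\Big[\max_{j\notin A}|\beta_j^*|/s_j\Big],\qquad T_1=\operatorname{median}\Big[\min_{j\in A}|\beta_j^*|/s_j\Big].$$

THEOREM 2 *Under (B1) and (B2),*
$$\max_{j\notin A}|\hat\beta_j|/s_j=T_0+O_p(\bar v),\qquad\min_{j\in A}|\hat\beta_j|/s_j=T_1+O_p(\bar v).$$
*If $(T_1-T_0)/\bar v\to\infty$, then $P\{A_n((T_0+T_1)/2)=A\}\to1$. If $(T_1-T_0)/\bar v\to-\infty$, then $P\{A_n(t)=A\text{ for some }t\}\to0$.*

Say that the marginal rule *succeeds* if $P\{A_n(t_n)=A\}\to1$ for some nonrandom $t_n$. Say that it *fails* if the last conclusion of Theorem 2 holds.

COROLLARY 2 *Assume (B1) and $\log p\le Cn$, and take $s_j=1$.*

*(i) Let $\Omega_{jj}=1$, $\|\Omega\|_\infty\le C$, $q\le n$, $\omega_*>0$ and $\log p/\log n\to\infty$. Put*
$$n_M=2\sigma_Y^2\log p/\omega_*^2,\qquad\Lambda_M=\max_{j\notin A}|\omega_j|/\omega_*.$$
*For any $\tau$, the rule succeeds if $\liminf n/n_M>1$ and $\limsup\Lambda_M<1$. It fails if $\limsup n/n_M<1$ or $\liminf\Lambda_M>1$.*

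*(ii) Let $\Omega=I$, $V\ge cn$, $p-q\to\infty$, and $|\beta_j^0|=1$ on $A$. The rule succeeds or fails according as*
$$\nu^{-1}-\sqrt{2\log(p-q)}-\sqrt{2\log q}$$
*tends to $+\infty$ or to $-\infty$.*

In part (i) the posterior mean behaves like marginal regression, which was studied by Fletcher, Rangan and Goyal (2009) and Genovese et al. (2012). Part (ii) includes $p\asymp n$. It is the sequence model boundary of Butucea et al. (2018) at the effective noise level $\nu$.

# 4 Comparison of the methods

## 4.1 Joint and marginal sets

Take $\Omega=I$ in Corollary 1, and let $a=\min_{j\in A}|\beta_j^0|$. Then $\Lambda=0$, $\lambda_0=\omega_*=a$, and

$$\frac{n_J}{n_M}=\psi^{2/3}\left\{\frac{\sigma^2+\sum_{j\in A}a^6/(\beta_j^0)^4}{\sigma^2+\sum_{j\in A}(\beta_j^0)^2}\right\}^{1/3}\le1.$$

Equality holds exactly when all signals have the same magnitude. If half of them equal $1$, half equal $a$, and $\sigma^2=o(q)$, the ratio is at most $a^{2/3}+o(1)$. For sample sizes between the two thresholds, the posterior mean ranks some unimportant predictors above important ones, and the joint rule still finds the true model.

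## 4.2 Strongly correlated predictors

COROLLARY 3 *Assume (A1) with $\Omega=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$, and let $\beta_j^0=1$ on $A$. Let $\rho\in(0,1)$, $\sigma$ and $\tau$ be fixed. Suppose that $q\to\infty$, $\log p/\log n\to\infty$, and*
$$\liminf\frac{n}{2q\log p}>1.$$
*Then $\tilde\beta(\lambda)$ is sign consistent for every fixed $\lambda>0$. If also*
$$\limsup\frac{(1-\rho)\,n}{2\rho\,q^2\log p}<1,$$
*then with probability tending to one no LASSO solution with a positive penalty has the signs of $\beta^0$.*

The gain over the LASSO is therefore at least a factor of order $q$.

# 5 Conclusion

Joint credible regions under the plain conjugate prior remain consistent in exponentially large dimension, and both credible region rules have sharp thresholds.

The results assume Gaussian predictors and a nonrandom $\tau$, so they do not contain the earlier fixed design statements. Theorem 1 requires signals of comparable size, and its converse concerns recovery with the correct signs. The successful tuning values depend on the unknown parameters, whereas the converses cover every data-driven choice. The thresholds are those of the two rules and are not claimed to be information-theoretic limits.

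# Appendix

Four lemmas precede the proofs of the theorems. Lemmas 1–3 are tools. They use a density calculation of Kac–Rice type to pass to the surrogate suggested by Gordon's min-max inequality (Thrampoulidis, Oymak and Hassibi, 2014), in the spirit of conic integral geometry (Amelunxen et al., 2014). The use of the optimality conditions in Theorem 1 follows Wainwright (2009).

Write $|\cdot|$ for the Euclidean norm. We use the following standard facts, in which $\xi$ is a standard normal vector; see Vershynin (2018) for the inequalities.

(F1) A 1-Lipschitz function of $\xi$ is within $\ell$ of its median with probability at least $1-2e^{-\ell^2/2}$.

(F2) For symmetric $B$ and $r\ge2$, the $L^r$ norm of $\xi^TB\xi-\operatorname{tr}B$ is at most $C(\sqrt r\|B\|_F+r\|B\|_{op})$.

(F3) A standard Wishart matrix with $N\le n$ degrees of freedom, restricted to a fixed subspace of dimension $k$, is within $C\{\sqrt{n(k+\ell^2)}+k+\ell^2\}$ of $NI$ in operator norm with probability at least $1-2e^{-\ell^2}$.

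(F4) Eliminating a fixed subspace of dimension $k<N$ from such a matrix leaves a Schur complement that is standard Wishart with $N-k$ degrees of freedom. Indeed, it is the Gram matrix of the remaining Gaussian columns after $k$ independent columns are projected out.

**Notation.** Let $e_0$ be the last coordinate vector of $\mathbb R^{p+1}$. Choose $x_1,\dots,x_p\perp e_0$ with $\langle x_j,x_k\rangle=\Omega_{jk}$, and put
$$y=\sum_j\beta_j^0x_j+\sigma e_0,\qquad M=\sum_jx_jx_j^T.$$
The matrices $M$ and $\Omega$ have the same nonzero eigenvalues. Until Lemma 4 the errors are iid $N(0,\sigma^2)$. We may then take $X_j=Zx_j$ and $Y=Zy$, where $Z$ is an $n\times(p+1)$ standard normal matrix.

Both rules are functions of $W=Z^TZ$. In particular $\hat\beta_j=\langle x_j,h\rangle$, where $h=Z^TK^{-1}Zy$ and $K=\tau I+ZMZ^T$. The vector $h$ is the unique solution of
$$\tau h=W(y-Mh).\tag{5}$$

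For $g$ in the half-space $\mathcal G=\{g:\langle g,y\rangle>0\}$, define
$$t=\frac{\tau+g^TMg}{\langle g,y\rangle},\quad e=ty-Mg,\quad\hat e=\frac e{|e|},\quad\Pi=I-\hat e\hat e^T,\quad\xi(g)=g-\sqrt m\,\hat e.$$
Note that $\langle g,e\rangle=\tau$, so $e\ne0$.

LEMMA 1 *The map $g\mapsto\xi(g)$ is one-to-one on $\mathcal G$.*

**Proof of Lemma 1**

Suppose that $g_1-g_2=\sqrt m(\hat e_1-\hat e_2)$. Put $a_i=1/t(g_i)$, $h_i=a_ig_i$ and $w_i=a_ie_i=y-Mh_i$. Using $\langle g_i,w_i\rangle=\tau a_i$,
$$\langle h_1-h_2,w_1-w_2\rangle=\tau(a_1-a_2)^2+\sqrt m\,(a_1|w_2|+a_2|w_1|)(1-\langle\hat e_1,\hat e_2\rangle).$$
The left side equals $-(h_1-h_2)^TM(h_1-h_2)\le0$. Hence $\hat e_1=\hat e_2$, and $g_1=g_2$. ∎

Now let $\xi\in\mathbb R^{p+1}$ and $\tilde Z\in\mathbb R^{m\times(p+1)}$ be independent and standard normal. When $\xi\in\xi(\mathcal G)$, let $g$ be its preimage and set
$$W=gg^T+\Pi\tilde W\Pi,\qquad\tilde W=\tilde Z^T\tilde Z.\tag{6}$$
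Then $We=\tau g$, so $h=g/t$ solves (5). In this auxiliary model, $\hat\beta$ depends on $\xi$ alone. Let $P^*(\mathcal E)$ be the probability that $\xi\in\xi(\mathcal G)$ and $\mathcal E$ occurs.

LEMMA 2 *If $\mathcal E$ is determined by $W$, then $P(\mathcal E)\le Cn^{5/4}P^*(\mathcal E)^{1/2}$. If $\mathcal E$ is determined by $h$ and (A2) holds, then for large $n$,*
$$P(\mathcal E)\le CP^*(\mathcal E)+C\sqrt n\,P^*\big(|e|/\sqrt m\notin[\kappa/2,2\kappa]\big).$$

**Proof of Lemma 2**

Let $\varphi$ denote the standard normal density in any dimension. The matrix $K$ does not involve the column $Ze_0$. Change variables from that column to $K^{-1}Zy=u/t$, where $|u|=1$ and $t>0$. The Jacobian is $\sigma^{-n}t^{-n-1}\det K$.

For each $u$, rotate $\mathbb R^n$ so that $u$ becomes the first coordinate vector. This leaves $W$ unchanged. Write $g^T$ for the first row of the rotated $Z$, and $Z_1$ for the other $m$ rows. Then $h=g/t$, and the equation $Ku=tZy$ says that
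$$\langle g,e\rangle=\tau,\qquad Z_1e=0,\qquad\text{where }e=ty-Mg.$$

The last coordinate of $e$ is $t\sigma$. So Lebesgue measure on the first $p$ coordinates of a row of $Z_1$ is $t\sigma/|e|$ times surface measure on $e^\perp$. Next use $\langle g,e\rangle=\tau$ to replace $t$ by the last coordinate $g_0$ of $g$. We have $|dg_0/dt|=(\tau+g^TMg)/(\sigma t^2)$, and $g$ ranges over $\mathcal G$.

It follows that $W$ has the form (6), where $(g,\tilde Z)$ has density
$$c_n|e|^{-m}\,\Gamma\,\varphi(g)\varphi(\tilde Z),\qquad c_n=|S^{n-1}|(2\pi)^{-m/2}.$$
Here, by the Schur complement formula,
$$\Gamma=\frac{\det K}{\tau+g^TMg}=\det(\tau I_m+\tilde ZB\tilde Z^T),\qquad B=\Pi\Big(M-\frac{Mgg^TM}{\tau+g^TMg}\Big)\Pi\succeq0.$$

Diagonalize $B$ and apply the Cauchy–Binet formula. This writes $\Gamma$ as a nonnegative combination of squared minors of a standard normal matrix. A squared minor of order $k$ is distributed as a product of independent $\chi_1^2,\dots,\chi_k^2$ variables. Its mean is $k!$ and its $L^2$ norm is $k!\{(k+1)(k+2)/2\}^{1/2}\le n\,k!$. Hence, for fixed $g$ and standard normal $\tilde Z$,
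$$\mathbb E\Gamma=m!\,a_m,\qquad(\mathbb E\Gamma^2)^{1/2}\le n\,\mathbb E\Gamma,\tag{7}$$
where $a_m$ is the coefficient of $z^m$ in $F(z)=e^{\tau z}\det(I+zB)$. The true density of $g$ is therefore
$$\pi(g)=c_nm!\,a_m|e|^{-m}\varphi(g).$$

To find the density under $P^*$, put $z=\sqrt m/|e|$. The derivative of $\xi(g)$ is $I-z\Pi(y\nabla t^T-M)$. Since $\nabla t=(Mg-e)/\langle g,y\rangle$ and $t\,\Pi y=\Pi Mg$, we have $\Pi(y\nabla t^T-M)\Pi=-B$. So the Jacobian is $\det(I+zB)$. Also $|\xi(g)|^2=|g|^2-2\tau z+m$. By Lemma 1, the density is
$$\pi^*(g)=\exp(-m/2)F(z)\varphi(g).$$
Stirling's formula gives $c_nm!\exp(m/2)m^{-m/2}\le C\sqrt n$, and thus
$$\pi(g)/\pi^*(g)\le C\sqrt n\,a_mz^m/F(z)\le C\sqrt n.\tag{8}$$
By (7) and (8), the likelihood ratio of $(g,\tilde Z)$ has second moment at most $Cn^{5/2}$ under $P^*$. The first claim follows from the Cauchy–Schwarz inequality.

For the second, let $b_i$ be the eigenvalues of $B$. Then $a_mz^m/F(z)=P(N=m)$, where $N$ is a sum of independent Poisson$(\tau z)$ and Bernoulli$(zb_i/(1+zb_i))$ variables. Its variance is $\tau z+\sum_izb_i/(1+zb_i)^2$.

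The matrix $B-M$ has rank at most three, and $b\mapsto zb/(1+zb)^2$ has total variation $1/2$ on $[0,\infty)$. By interlacing, replacing $B$ by $M$ changes this variance by at most $3/2$. If $1/z\in[\kappa/2,2\kappa]$, comparison with (3) gives $\operatorname{Var}N\ge V/2-3/2$. Since $|\mathbb E\exp(i\theta N)|\le\exp\{-(1-\cos\theta)\operatorname{Var}N\}$, Fourier inversion gives $P(N=m)\le C/\sqrt n$. So $\pi/\pi^*\le C$ for these $z$, and (8) applies elsewhere. ∎

Put $R_k=k(M+kI)^{-1}$, $Q_k=I-R_k$ and $\bar e=R_\kappa y/(\nu\sqrt m)$. The definitions in Section 2.2 give
$$|R_\kappa y|^2=V\nu^2,\qquad|\bar e|\le1,\qquad\langle x_j,R_\kappa y\rangle=\kappa\mu_j,\qquad v_j=\nu|(M+\kappa I)^{-1}x_j|.\tag{9}$$
In the auxiliary model take $U_j=\langle x_j,\xi\rangle$. Then $\beta_j^*=\langle x_j,(M+\kappa I)^{-1}(y+\nu\xi)\rangle$.

LEMMA 3 *Assume (B2). Let $1\le\ell\le c\sqrt n$, with $c$ sufficiently small, and fix a vector $z$. With probability at least $1-Ce^{-\ell^2}$, we have $\xi\in\xi(\mathcal G)$, $|e|/\sqrt m\in[\kappa/2,2\kappa]$, and*
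$$\max_j|\hat\beta_j-\beta_j^*|/v_j\le C\ell,\qquad|\langle\hat e-\bar e,z\rangle|\le C\ell|z|/\sqrt n.$$

**Proof of Lemma 3**

For $k\in[\kappa/2,2\kappa]$ and $u\in[\nu/2,2\nu]$, let
$$\Phi_1=\tau/k+\xi^TQ_k\xi-\langle\xi,R_ky\rangle/u-m,\qquad\Phi_2=|R_ky/u-Q_k\xi|^2-m.$$
Suppose that both vanish, and put $g=R_k(y/u+\xi)$ and $t=k/u$. Then $e=ty-Mg=k(R_ky/u-Q_k\xi)$ satisfies $|e|=k\sqrt m$, $g-e/k=\xi$ and $\langle g,e\rangle=\tau$. So $g\in\mathcal G$, $t=t(g)$ and $\xi(g)=\xi$. Moreover
$$h=(M+kI)^{-1}(y+u\xi),\qquad\hat e=(R_ky/u-Q_k\xi)/\sqrt m.\tag{10}$$

We now locate such a zero. On the stated range,
$$k\,\partial_kR_k=R_kQ_k,\qquad\operatorname{tr}Q_k^2\le4m,\qquad|R_ky|\le2\nu\sqrt m.$$
Bound the supremum over $k$ of each linear or centered quadratic form in $\xi$ by its absolute value at $\kappa$ plus the integral of its absolute derivative. Apply Minkowski's inequality and (F2) in $L^r$ with $r=2\ell^2$, and then Markov's inequality. With the required probability,
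$$\sup_{k,u}|\Phi_i-\mathbb E\Phi_i|\le C_0\ell\sqrt n,\qquad i=1,2.$$

The function $\mathbb E\Phi_1$ does not depend on $u$, vanishes at $\kappa$, and has derivative at most $-V/2$ in $\log k$. Also
$$\mathbb E\Phi_2=V(\nu^2/u^2-1)+O(n|\log(k/\kappa)|).$$
Consider the rectangle $|\log(k/\kappa)|\le C_1\ell/\sqrt n$, $|\log(u/\nu)|\le C_2\ell/\sqrt n$. Choose $C_1$ and then $C_2$ large. Then $\Phi_1$ has opposite signs on the two sides where $k$ is extreme, and $\Phi_2$ has opposite signs on the other two. By the Poincaré–Miranda theorem, there is a common zero in the rectangle.

The same supremum bound, with $r=2(\ell^2+\log p)$ and a union bound over $j$, applies to $\langle x_j,(M+kI)^{-1}(y+u\xi)\rangle$. Its derivatives in $\log k$ and $\log u$ are at most $Cv_j(\sqrt n+\sqrt r)\le Cv_j\sqrt n$. This gives the bound on $\hat\beta_j-\beta_j^*$.

Finally, $|R_ky/u-R_\kappa y/\nu|\le C\ell$ on the rectangle, and $\sup_k|\langle Q_k\xi,z\rangle|\le C\ell|z|$ with the required probability. The last claim follows from (10). ∎

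LEMMA 4 *Assume (A1) and (B2). The estimators have the same joint law as in the normal model with $\sigma$ replaced in $y$ by $\hat\sigma=\|\varepsilon\|/|Ze_0|$, where $Z$ is independent of $\varepsilon$. If $\hat\beta(\sigma')$ denotes the posterior mean at noise level $\sigma'$ for the same $Z$, then*
$$\max_j|\hat\beta_j(\hat\sigma)-\hat\beta_j(\sigma)|/v_j=|\hat\sigma/\sigma-1|\,O_p(\sqrt{\log p}).$$

**Proof of Lemma 4**

The law of $X$ is invariant under rotations of $\mathbb R^n$. So the law of the Gram matrix of $(X,\varepsilon)$ depends on $\varepsilon$ only through its norm, which gives the first claim.

The difference $\hat\beta(\hat\sigma)-\hat\beta(\sigma)$ is $\hat\sigma/\sigma-1$ times the posterior mean for the response $\sigma Ze_0$. Apply Lemmas 2 and 3 with $\beta^0=0$. In that model $\mu=0$, and the surrogate standard deviations are at most $v_j$. ∎

**Proof of Theorem 1**

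The errors are normal until Step 6. Condition (A4) gives $L\le Cn$, so (B2) holds. Let $x_A$ have columns $x_j$, $j\in A$. Write $\mathcal T$ for their span and $\mathcal S=\mathcal T\oplus\mathbb Re_0$, with orthogonal projections $\Pi_{\mathcal T}$ and $\Pi_{\mathcal S}$. Put $S=W/n$, $D=S-I$, $v=\max_jv_j$, and
$$\delta=\sqrt{L/n},\qquad\epsilon_n=C\sqrt{(q+\log n)/n},\qquad\gamma=v\sqrt{\log n}/\mu_*.$$
By (A4) and (A5), $\epsilon_n\to0$, $\gamma\to0$, $\delta\sqrt q\le C$ and $\delta\sigma\le\zeta$.

We work throughout on the event
$$\|\Pi_{\mathcal S}D\Pi_{\mathcal S}\|_{op}\le\epsilon_n,\qquad\max_j\langle x_j,Sx_j\rangle\le C.$$
It is determined by $W$, and by (F3) its probability tends to one. Bounds in the auxiliary model will hold outside events of probability $O(n^{-10})$. By Lemma 2, the resulting statements about $W$ then fail, on the event above, with true probability $O(n^{-3})$.

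*Step 1: Optimality conditions.* Let $\hat f_j=\operatorname{sgn}(\beta_j^0)\mu_*^2/\hat\beta_j^2$ for $j\in A$. Define $\tilde b$ and $\tilde r=y-x_A\tilde b$ by
$$x_A^TS\tilde r=\lambda\hat f+(\tau/n)\tilde b.$$
The objective in (1) is strictly convex. Its minimizer has the signs of $\beta^0$ if and only if
$$\operatorname{sgn}\tilde b=\operatorname{sgn}\beta_A^0\quad\text{and}\quad\max_{j\notin A}|\langle x_j,S\tilde r\rangle|(\hat\beta_j/\mu_*)^2\le\lambda.\tag{11}$$

For $r\in\mathcal S$, define $r^\sharp$ by $r^\sharp-r\in\mathcal T$ and $\Pi_{\mathcal T}Sr^\sharp=\Pi_{\mathcal T}r$. This map is linear. Since $r^\sharp-r=-\Pi_{\mathcal T}Dr^\sharp$, we have $|r^\sharp-r|\le2\epsilon_n|r|$. In this notation
$$\tilde r=(r(\lambda)+\lambda r_f+r_\tau)^\sharp,$$
where
$$r(\lambda)=\sigma e_0+\lambda x_Ad,\qquad r_f=x_A\Omega_{AA}^{-1}(\hat f-f),\qquad r_\tau=(\tau/n)x_A\Omega_{AA}^{-1}\tilde b.$$
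Note that $\|d\|_\infty\le C$ and $|x_Ad|\le C\sqrt q$. Also $\sigma_\lambda=|r(\lambda)|$ and $\vartheta_\lambda=\langle\bar e,r(\lambda)\rangle$, so $|\vartheta_\lambda|\le\sigma_\lambda$.

For $j\in A$ let $z_j$ be the $j$th column of $x_A\Omega_{AA}^{-1}$, so that $\beta_j^0-\tilde b_j=\langle z_j,\tilde r\rangle$. For $j\notin A$ let $z_j=x_j-\Pi_{\mathcal T}x_j$, which is orthogonal to $\mathcal S$. By (A3), every $z_j$ is a combination of the $x_k$ whose coefficients have bounded $\ell_1$ norm. For $r\in\mathcal S$,
$$\begin{aligned}\langle z_j,r^\sharp\rangle&=\langle z_j,r\rangle-\langle z_j,Dr^\sharp\rangle,&&j\in A,\\ \langle x_j,Sr^\sharp\rangle&=\langle x_j,r\rangle+\langle z_j,Dr^\sharp\rangle,&&j\notin A.\end{aligned}\tag{12}$$
We apply (12) to each of the three parts of $\tilde r$.

*Step 2: The nonrandom weights.* Work under the true law, with $r=\sigma e_0$ or $r=x_Ad$. For $j\notin A$, the vector $Zz_j$ is independent of the restriction of $Z$ to $\mathcal S$. Conditional normal tail bounds give, with probability tending to one,
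$$\max_{j\notin A}|\langle z_j,Dr\rangle|\le C\delta|r|,\qquad\max_{j\notin A}|\langle z_j,D(r^\sharp-r)\rangle|\le C\epsilon_n\delta|r|.\tag{13}$$

For $j\in A$, let $\mathcal T_1$ be the subspace of $\mathcal T$ orthogonal to $z_j$ and $r$. Let $W'$ be the Schur complement that eliminates $\mathcal T_1$, and let $r_0$ be the projection of $r^\sharp$ on $\mathcal T_1^\perp$. Since $Wr^\sharp\perp\mathcal T_1$, we have $Wr^\sharp=W'r_0$.

Both $r_0$ and $z_j$ lie in $\mathcal S\cap\mathcal T_1^\perp$, a fixed space of dimension at most three. By (F3) and (F4), with probability tending to one, for all $j\in A$,
$$|\langle z_j,Dr^\sharp\rangle|\le C|r|\sqrt{(\log n)/n}+(q/n)|\langle z_j,r^\sharp\rangle|.$$
Here $\langle z_j,r\rangle$ is $0$ or $d_j$. Using (12) and (A4), we obtain $\max_{j\in A}|\langle z_j,Dr^\sharp\rangle|=o_p(1)$.

*Step 3: The error in the weights.* Work in the auxiliary model. Lemma 3 and normal tail bounds give $\max_{j\in A}|\hat\beta_j-\mu_j|\le C\gamma\mu_*$. Hence $\|\hat f-f\|_\infty\le C\gamma$, and $u=r_f^\sharp$ satisfies $|u|\le C\gamma\sqrt q$. By (A3), the first terms on the right of (12) are $O(\gamma)$ when $r=r_f$.

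Condition on $\xi$, which fixes $g$, $\hat e$ and $r_f$. Fix $z=z_j$, for any $j$. Let $\mathcal T_1$ be the subspace of $\mathcal T$ orthogonal to $z$, $r_f$, $\hat e$ and $\xi$. By (6) and (F4), eliminating $\mathcal T_1$ from $W$ leaves $gg^T+\Pi\tilde W'\Pi$, where $\tilde W'$ is standard Wishart with $m'=m-\dim\mathcal T_1$ degrees of freedom.

Let $u_0$ be the projection of $u$ on $\mathcal T\cap\mathcal T_1^\perp$, which has dimension at most four. Since $Wu\perp\mathcal T_1$ and $g=\xi+\sqrt m\,\hat e$,
$$\begin{aligned}n\langle z,Du\rangle={}&\sqrt m\langle z,\xi\rangle\langle\hat e,u_0\rangle+\langle z,g\rangle\langle\xi,u_0\rangle+\langle\Pi z,(\tilde W'-m'I)\Pi u_0\rangle\\&+(m-m')\langle z,\hat e\rangle\langle\hat e,u_0\rangle-(n-m')\langle z,u\rangle.\end{aligned}\tag{14}$$

We have $|\Pi_{\mathcal T}\xi|\le C\epsilon_n\sqrt n$ and $\max_j|\langle z_j,\xi\rangle|\le C\sqrt L$. By (F3) in dimension at most five and a union bound, the third term is at most $C\sqrt{nL}\,|u|$ for all $j$. Therefore
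$$|\langle z,Du\rangle|\le C\gamma\sqrt q\,\big(\delta+\epsilon_n|\langle z,\hat e\rangle|\big)+\frac{q+1}n|\langle z,u\rangle|.\tag{15}$$

Lemma 3 with $\ell^2=CL$ gives $|\langle z,\hat e-\bar e\rangle|\le C\delta$ for all $j$. If this $\ell$ exceeds $c\sqrt n$, the bound is trivial. By (9), (A4) and $v\le\nu/\kappa$,
$$|\langle z,\bar e\rangle|\le\frac{C\kappa\mu_*}{\nu\sqrt n}\le\frac{C\mu_*}{v\sqrt n}=\frac C\gamma\sqrt{\frac{\log n}n}.$$
So the first term of (15) is $O(\gamma+\epsilon_n)$. For $j\notin A$ the second term is zero. For $j\in A$, (12) gives $|\langle z,u\rangle|\le C\gamma+|\langle z,Du\rangle|$, and $(q+1)/n\to0$.

Thus both lines of (12) are $o(1)$ for $r=r_f$, uniformly in $j$. By Lemma 2 this also holds under the true law.

*Step 4: The prior term.* Let $b^\circ$ be defined as $\tilde b$ was, but without the term $(\tau/n)\tilde b$. Steps 2 and 3 give $\|b^\circ\|_\infty\le C(1+\lambda)$ for all $\lambda$. With $S_{AA}=x_A^TSx_A$, we have $\tilde b=(S_{AA}+\tau I/n)^{-1}S_{AA}b^\circ$, so $|\tilde b|\le|b^\circ|$. By (A5),
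$$|r_\tau|\le C(1+\lambda)\tau\sqrt q/n=o(\lambda+\zeta).$$
By the Cauchy–Schwarz inequality, the left sides of (12) are at most $C|r|$ for every $r\in\mathcal S$. So $r_\tau$ contributes $o(\lambda+\zeta)$.

Combining Steps 2–4, uniformly in $\lambda>0$,
$$\begin{aligned}\|\tilde b-\beta_A^0+\lambda d\|_\infty&=o_p(1+\lambda),\\ \max_{j\notin A}\big|\langle x_j,S\tilde r\rangle-\lambda\Omega_{jA}d-\langle z_j,Dr(\lambda)\rangle\big|&=o_p(\lambda+\zeta).\end{aligned}\tag{16}$$

*Step 5: The maximum over unimportant predictors.* Put
$$\hat H(\lambda)=\max_{j\notin A}|\lambda\Omega_{jA}d+\langle z_j,Dr(\lambda)\rangle|(\hat\beta_j/\mu_*)^2.$$
We show that
$$\sup_{\lambda>0}|\hat H(\lambda)-H(\lambda)|/(\lambda+\zeta)=o_p(1).\tag{17}$$

First fix a sequence $\lambda=\lambda_n$ and let $r=r(\lambda)/(\lambda+\zeta)$, so that $\delta|r|\le C$. In the auxiliary model, for $j\notin A$,
$$n\langle z_j,Dr\rangle=\sqrt m\langle z_j,\xi\rangle\langle\hat e,r\rangle+\langle z_j,g\rangle\langle\xi,r\rangle+\langle\Pi z_j,(\tilde W-mI)\Pi r\rangle.$$
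The middle term is $O(|r|\sqrt{n\log n})=o(n)$. By Lemma 3, $\langle\hat e,r\rangle=\langle\bar e,r\rangle+o(|r|)$. Hence also $|\Pi r|=(|r|^2-\langle\bar e,r\rangle^2)^{1/2}+o(|r|)$.

Let $w$ be a unit vector along $\Pi r$, and let $\chi=|\tilde Zw|=\sqrt n+O(\sqrt{\log n})$. Given $\xi$, we can write
$$(\tilde W-mI)w=(\chi^2-m)w+\chi(\eta-\langle\eta,w\rangle w),$$
with $\eta$ standard normal and independent of $\xi$. Both $\langle\eta,w\rangle$ and $\langle\eta,\hat e\rangle$ are $O(\sqrt{\log n})$. So the last term in the expansion of $n\langle z_j,Dr\rangle$ is
$$\sqrt n\,|\Pi r|\,\langle z_j,\eta\rangle+O(|r|\sqrt{n\log n}),$$
uniformly in $j$. Taking $U_j'=\langle x_j,\eta\rangle$, we conclude that
$$\max_{j\notin A}\Big|\langle z_j,Dr\rangle-\frac{G_j(\lambda)}{\lambda+\zeta}\Big|=o(1).$$
Lemma 3 also gives $\|\hat\beta-\beta^*\|_\infty\le C\gamma\mu_*$.

The variables $G_j(\lambda)/(\lambda+\zeta)$ and $\beta_j^*/\mu_*$ have bounded means and standard deviations at most $C/\sqrt L$. They are therefore all bounded by a constant, outside an event of probability $O(n^{-10})$. Truncate them at that constant. The maximum defining $H(\lambda)/(\lambda+\zeta)$ then becomes a $C/\sqrt L$-Lipschitz function of $(\xi,\eta)$. By (F1), the original maximum is within $C\sqrt{(\log n)/L}=o(1)$ of its median.

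Lemma 2 now gives $\hat H(\lambda_n)-H(\lambda_n)=o_p(\lambda_n+\zeta)$ under the true law. It also gives $\|\hat\beta\|_\infty\le C\mu_*$ with probability tending to one.

For uniformity, put $s=\lambda/(\lambda+\zeta)\in(0,1)$, so that $r=(1-s)\sigma e_0/\zeta+s\,x_Ad$. By (13), $\hat H/(\lambda+\zeta)$ is $C$-Lipschitz in $s$ with probability tending to one. Convergence holds along every sequence $\lambda_n$, so $H/(\lambda+\zeta)$ satisfies the same Lipschitz bound up to a uniform $o(1)$. A finite grid in $s$ then proves (17).

*Step 6: General errors.* By Lemma 4, we replace $\sigma$ in $y$ by $\hat\sigma=\sigma(1+o_p(1))$. This adds $(\hat\sigma-\sigma)e_0^\sharp$ to $\tilde r$, which is negligible in (16) by Step 2. It changes $\hat\beta$ by $o_p(\mu_*)$ in the supremum norm, so (17) persists.

It remains to recover Step 3. Apply that step at $n$ equally spaced values of $\sigma'$ spanning $[\sigma/2,2\sigma]$. The quantities $\kappa$, $V$, $\mu$ and $f$ do not change, while $\nu$ and $v_j$ change by at most a factor of two. By a union bound, its conclusion holds at all these values at once.

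Since $\hat\beta(\sigma')$ is affine in $\sigma'$, the vector $r_f$ at $\hat\sigma$ is within $O(\sqrt q/n)$ in norm of its value at the nearest grid point. This is negligible by the bound $C|r|$ in Step 4. So (16) and (17) hold under (A1).

Finally, consider the two conditions in (11), with their margins divided by $1+\lambda$ and $\lambda+\zeta$. By (16) and (17), these margins differ from the two entries of $\Delta_n(\lambda)$ by $o_p(1)$, uniformly in $\lambda$. Both parts of the theorem follow. ∎

**Proof of Theorem 2**

The maximum and minimum that define $T_0$ and $T_1$ are $\bar v$-Lipschitz functions of $\xi$. Let $\mathcal E$ be the event that one of the corresponding statistics of $\hat\beta$ differs from $T_0$ or $T_1$ by more than $C\ell\bar v$. By (F1) and Lemma 3, $P^*(\mathcal E)\le Ce^{-\ell^2}$.

Apply the second part of Lemma 2, bounding its last term by Lemma 3 with $\ell=c\sqrt n$. For normal errors this gives
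$$P(\mathcal E)\le Ce^{-\ell^2}+C\sqrt n\,e^{-cn}.$$
Under (B1), Lemma 4 adds an error $O_p(\bar v\sqrt{(\log p)/n})=O_p(\bar v)$. The statements on selection follow, because $A_n(t)=A$ exactly when
$$\max_{j\notin A}|\hat\beta_j|/s_j\le t<\min_{j\in A}|\hat\beta_j|/s_j.\qquad∎$$

**Proof of Corollary 1**

We have $c\le|\bar f_j|\le1$, $\|\bar d\|_\infty\le C$ and $\bar f^T\bar d\asymp q$. The bound on $\bar d$ gives $\lambda_0\ge c$, and $\bar f^T(\beta_A^0-\lambda_0\bar d)\ge0$ gives $\lambda_0\le C$. Also $2^{-3/2}\le\psi\le1$, by taking $\theta=\pi/4$. Hence $n\asymp n_J\asymp(q+\sigma^2)\log p$.

Since $m\ge p/(C+\kappa)$, the number $\kappa$ exceeds every power of $n$. Therefore
$$V\sim n,\quad|R_\kappa y-y|\le C|y|/\kappa,\quad n\nu^2\sim|y|^2=\sigma_Y^2,\quad\|\kappa\beta^*-\omega-\nu U\|_\infty=o_p(\nu).\tag{18}$$
Also $\|\kappa\mu-\omega\|_\infty$ and $\|d-\bar d\|_\infty$ are $O(1/\kappa)$. Conditions (A2)–(A5) hold with $L=\log p$ and $\zeta=\sigma\sqrt{L/n}$, and we may replace $d$ by $\bar d$ in $r(\lambda)$.

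Fix a sequence $\lambda_n$. Take an orthonormal basis of a plane containing $y$ and $r(\lambda)$, with first vector $y/|y|$ and with $r(\lambda)$ having nonnegative second coordinate. Let $a_j$ have coordinates $(U_j,U_j')/\sqrt n$ in this basis. By (A3), $U_j^\perp-U_j=O_p(\sqrt{\log n})$ uniformly in $j$, and likewise for $U'$. So, up to $o_p(\lambda+\zeta)$, the maximum defining $H$ is
$$\max_{j\notin A}|\lambda\Omega_{jA}\bar d+\langle a_j,r(\lambda)\rangle|\,(\omega_j+\langle a_j,y\rangle)^2/\omega_*^2.$$

Put $\delta_0=\sqrt{2(\log p)/n}$. A union bound gives $\max_j|a_j|\le\delta_0(1+o_p(1))$. The set $J=\{j\notin A:\sum_{k\in A}|\Omega_{jk}|>1/n\}$ has at most $Cn^2$ elements, so $\max_{j\in J}|a_j|=o_p(\delta_0)$. Outside $A\cup J$, both $\omega_j$ and $\Omega_{jA}\bar d$ are $O(1/n)$.

For fixed $\epsilon>0$, each row of $\Omega$ has at most $C/\epsilon$ entries larger than $\epsilon$. Hence there are at least $c\epsilon p$ indices outside $A\cup J$ whose pairwise correlations are at most $\epsilon$. By Slepian's inequality, the maximum of the corresponding normal variables dominates that of a family with common correlation $\epsilon$. For each nonrandom unit vector $u$ in the plane, this gives
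$$\max_{j\notin A\cup J}\langle a_j,u\rangle\ge\delta_0(\sqrt{1-\epsilon}-o_p(1)).$$
As $\epsilon$ is arbitrary, one of these $a_j$ lies within $o_p(\delta_0)$ of $\delta_0u$. It follows that
$$H(\lambda)=\max\{\lambda\Lambda,\Psi(\lambda)\}+o(\lambda+\zeta),\qquad\Psi(\lambda)=\frac{\delta_0^3}{\omega_*^2}\max_{|u|=1}|\langle u,r(\lambda)\rangle|\langle u,y\rangle^2.\tag{19}$$
The sequence $\lambda_n$ was arbitrary, so (19) is uniform in $\lambda$.

The angle between $y$ and $r(\lambda)$ is acute, so a maximizing $u$ is a nonnegative combination of them. For this $u$ we have $\langle u,e_0\rangle\ge0$ and $\langle u,r(\lambda)\rangle>0$. Since $r(\lambda)/\lambda=x_A\bar d+\sigma e_0/\lambda$, using the same $u$ at smaller $\lambda$ shows that $\Psi(\lambda)/\lambda$ is nonincreasing. In addition, $\Psi$ is $C$-Lipschitz, $\Psi\ge c\zeta$, and
$$\Psi(\lambda_0)/\lambda_0=(n_J/n)^{3/2}.$$

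In case (i), both entries of $\Delta_n((1-\epsilon)\lambda_0)$ are bounded below by a positive constant when $\epsilon$ is small.

In case (ii), fix a small $\epsilon$ and consider three ranges.

- For $\lambda\ge(1+\epsilon)\lambda_0$, the first entry of $\Delta_n$ is at most $-c$, by the coordinate that vanishes at $\lambda_0$.
- For $\epsilon\zeta\le\lambda\le(1+\epsilon)\lambda_0$, (19) gives $H(\lambda)\ge(1+c)\lambda$, so the second entry is at most $-c$.
- For $\lambda<\epsilon\zeta$, the second entry is at most $-c$ because $\Psi\ge c\zeta$.

Theorem 1 completes the proof. ∎

**Proof of Corollary 2**

(i) Relations (18) use only $\Omega_{jj}=1$, $\|\Omega\|_\infty\le C$ and the growth of $p$. Since $|\omega|^2\le C\sigma_Y^2$, at most $Cn$ indices have $|\omega_j|>\nu$. On these indices and on $A$, the variables $U_j$ are uniformly $O_p(\sqrt{\log n})$. Over the remaining indices, $\max|U_j|=(1+o_p(1))\sqrt{2\log p}$ by the Slepian argument above. Hence
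$$\kappa T_1=\omega_*+o(\nu\sqrt{\log p}),\qquad\kappa T_0=\max\{\Lambda_M\omega_*,\ \nu\sqrt{2\log p}\}+o(\nu\sqrt{\log p}).$$
Also $\kappa\bar v\le\nu$ and $\nu\sqrt{2\log p}\sim\omega_*\sqrt{n_M/n}$. Apply Theorem 2.

(ii) Here $\beta_j^*=(\beta_j^0+\nu U_j)/(1+\kappa)$ with independent $U_j$, and $\bar v=\nu/(1+\kappa)$. Normal tail bounds give
$$T_0/\bar v=\sqrt{2\log(p-q)}+O(1),\qquad T_1/\bar v=(\nu^{-1}-\sqrt{2\log q})_++O(1).$$
Apply Theorem 2. ∎

**Proof of Corollary 3**

The eigenvalues of $\Omega$ are $1-\rho+\rho p$, in the direction $\mathbf 1$, and $1-\rho$ otherwise. Substituting in Section 2.2 gives
$$\kappa\sim(1-\rho)p/n,\qquad V\sim n,\qquad n\nu^2\sim(1-\rho)q,\qquad\|\kappa\mu-(1-\rho)\beta^0\|_\infty=O(q/n).$$
Further, $\|\Omega_{AA}^{-1}\|_\infty\le2/(1-\rho)$, and $\Omega_{jA}\Omega_{AA}^{-1}=\rho\mathbf 1^T/(1-\rho+\rho q)$ for $j\notin A$. So (A2)–(A5) hold with $L=\log p$ and $\zeta=1$.

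Write $U_j=\sqrt{1-\rho}\,N_j+\sqrt\rho\,N_0$ with independent standard normal variables. The matrix $\kappa(\Omega+\kappa I)^{-1}$ multiplies $\mathbf 1$ by $O(1/n)$, and multiplies vectors orthogonal to $\mathbf 1$ by $1-O(1/\kappa)$. Hence $\beta_j^*/\mu_*=\sqrt{q/n}\,N_j+o_p(1)$ uniformly in $j\notin A$.

By symmetry $f=\mathbf 1$, so $d=\mathbf 1/(1-\rho+\rho q)$ and $\Omega_{jA}d\to1$. For fixed $\lambda$ we have $\sigma_\lambda=O(1)$, so $\max_j|G_j(\lambda)|=o_p(1)$. Thus
$$H(\lambda)=2\lambda q(\log p)/n+o(1),$$
and Theorem 1(i) applies.

Now suppose that a LASSO solution with penalty $\lambda>0$ has the correct signs. Let $w$ be its residual divided by $n\lambda$. Then $X_A^Tw=\mathbf 1$, and $X_j^Tw\le1$ for $j\notin A$. The first relation gives
$$|w|\ge q/|X_A\mathbf 1|=(1+o_p(1))(\rho n)^{-1/2}.$$
For every $\lambda$, $w$ lies in the plane spanned by $X_A(X_A^TX_A)^{-1}\mathbf 1$ and the least squares residual of $Y$ on $X_A$.

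For $j\notin A$ write $X_j=\rho X_A\mathbf 1/(1-\rho+\rho q)+E_j$. The second relation becomes
$$E_j^Tw\le(1-\rho)/(1-\rho+\rho q).$$
The $E_j$ are independent of $(X_A,\varepsilon)$. They are independent $N(0,(1-\rho)I)$ vectors plus one common normal vector, whose projection on the plane is $O_p(1)$. A finite net on the unit circle shows that
$$\max_{j\notin A}E_j^Tw\ge(1-o_p(1))\sqrt{2(1-\rho)\log p}\;|w|,$$
uniformly over $w$ in the plane. The last three displays force $n\ge(1-o_p(1))\,2\rho q^2\log p/(1-\rho)$. Under the second hypothesis of the corollary, this has probability tending to zero. ∎
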